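# Limits on the Dimension in Testing a Mean Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean test of Peng, Qi and Wang (2014) needs no condition on the dimension $d$ under a factor model. If one assumes only covariance eigenvalues bounded away from zero and infinity and bounded coordinate moments of order $2+\delta$, their result allows at best $d=o(n^{1/2})$. We ask how far any test can go under these weaker assumptions. Call a test valid if it has asymptotic level $\alpha$ under them, whatever the bounds are. We measure its power against $N(\mu,I_d)$, averaged over the direction of $\mu$, at the minimax scale $\|\mu\|^2\asymp\sqrt d/n$.

If $d/n^2\to\infty$, every valid test has limiting power at most $\alpha$. This remains so under a factor model whose moments factorize up to order three instead of four. If $d\to\infty$ and $d=o(n^2)$, a valid test attains the optimal normal-theory power. If $d/n^2\to\kappa\in(0,\infty)$, we determine the power envelope up to a constant factor in $\kappa$. At level $0.05$, no power is lost for $\kappa\le1.05$, and a loss is unavoidable for $\kappa\ge30.1$. The null distributions that force the loss are well-conditioned normal mixtures built from Ramanujan graphs. We also show that, under the weaker assumptions, the sharp range for the chi-square limit of Peng, Qi and Wang is $d=o(n^{\delta/(2+\delta)})$.

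*Key words and phrases:* High-dimensional mean, lower bound, power envelope, Ramanujan graph.

## 1. Introduction

Let $X_1,\ldots,X_n$ be a sample from a distribution $F$ on $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma$, where $d$ and $F$ may depend on $n$. We test $H_0:\mu=0$ against $H_a:\mu\ne0$. Peng, Qi and Wang (2014), hereafter PQW, applied empirical likelihood to the $m=[n/2]$ pairs

$$u_i=X_i^TX_{i+m},\qquad v_i=\mathbf 1_d^T(X_i+X_{i+m}).$$

They obtained a $\chi^2_2$ null limit for the resulting statistic $\tilde l(0)$ in two concrete settings. The first allows any $d$, provided $v_1$ is nondegenerate.

*Model* B. $X_1=\Gamma Z+\mu$, where $EZ=0$, $\operatorname{Var}(Z)=I$, the moments $EZ_j^4$ are uniformly bounded, and the mixed moments of total order four factorize as they do for independent variables.

The second makes no structural assumption. It requires

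**(A1)** $C_1I_d\preceq\Sigma\preceq C_2I_d$ for all large $n$ and some constants $0<C_1\le C_2<\infty$;

**(A2)** $d^{-1}\sum_{j=1}^dE|X_{1,j}-\mu_j|^{2+\delta}=O(1)$, where $\delta>0$ is fixed;

**(A3)** $d=o(n^{\min\{\delta/(2+\delta),\,1/2\}})$.

Their Remark 3 raises the question of whether the restriction on $d$ can be relaxed or removed. We study this question for their test and for all tests.

The benchmark is the statistic $\sum_{i<j}X_i^TX_j$ of Bai and Saranadasa (1996) and Chen and Qin (2010). Under model B and (A1), it detects means with $\|\mu\|^2\asymp\sqrt d/n$, which is optimal for normal data (Ingster and Suslina, 2003). Xu, Zhang and Wu (2014) replaced the factor model by moment conditions on $X_1^TX_2$. Kim and Ramdas (2024) attained the optimal rate with one null limit for all $d$, under moment conditions beyond (A2), and asked whether their loss of a factor $\sqrt2$ is necessary. Blanchard and Fermanian (2021) gave finite-sample tests for unknown $\Sigma$ with normal or bounded data, and lower bounds in the normal case. Examples in which a particular calibration fails appear in Xu, Zhang and Wu (2014, Remark 2.7) and Kock and Preinerstorfer (2023).

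The classical obstruction to *every* test is that of Bahadur and Savage (1956). An atom of mass $\varepsilon/n$ cancels the mean and is unlikely to be sampled. Wang (2026) records a high-dimensional version. Such an atom creates an eigenvalue of order $n\|\mu\|^2/\varepsilon$. Under (A1) it can therefore hide only means with $\|\mu\|^2=O(1/n)$, which is smaller than the detection scale by a factor $\sqrt d$.

We cancel the mean with rare *pairs* of observations. Under our null distributions, almost all pairs have a slightly positive expected inner product. These are balanced by a few strongly negative pairs, placed on the edges of an expander graph, and expansion keeps the covariance bounded. After averaging over the construction, a sample that contains no edge and no repeated vertex has exactly the law of a normal sample with a random nonzero mean. The probability of this event is a birthday calculation, as in the testing of large discrete distributions (Paninski, 2008).

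This places the barrier at $d\asymp n^2$. Beyond it, no test that is valid under (A1) and (A2) has nontrivial power at any constant multiple of the optimal rate. The ratio $d/n^2$ also appears in Wang (2026), but there for normal data with diverging eigenvalues and a restricted class of tests.

Section 2 contains the construction and the results. Section 3 evaluates the bounds numerically, and Section 4 contains the proofs.

## 2. Methodology

A test is a function $\phi$ of the sample with values in $[0,1]$. Fix $\alpha\in(0,1)$ and $\delta>0$. A *null sequence* is a sequence of mean-zero distributions satisfying (A1) and (A2). A sequence of tests $\phi_n$ is *valid* if $\limsup E\phi_n\le\alpha$ along every null sequence.

Let $\mathcal P(a,b)$ be the set of mean-zero distributions on $\mathbb R^d$ with

$$aI_d\preceq\Sigma\preceq bI_d,\qquad \frac1d\sum_{j=1}^dE\exp(X_{1,j}^2/8)\le2 .$$

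For fixed $0<a\le b$, any sequence from these sets is a null sequence, whatever $\delta$ is. Choosing near-maximizers shows that valid tests satisfy $\limsup_n\sup_{\mathcal P(a,b)}E\phi_n\le\alpha$.

Write $\beta(\phi,\rho)$ for the power of $\phi$ at $N(\mu,I_d)$, averaged over the uniform distribution on $\{\|\mu\|^2=\rho\}$. Put

$$\rho_n(t)=t\sqrt{2d}/n,\qquad z=\Phi^{-1}(1-\alpha).$$

If the null distribution is known to be $N(0,I_d)$ and $d\to\infty$, the best limiting value of $\beta(\phi_n,\rho_n(t))$ is $\Phi(t-z)$.

We now construct the null distributions. Marcus, Spielman and Srivastava (2018) proved that bipartite Ramanujan multigraphs exist in every degree and size. In particular, for every even $N\ge4$ there is a 15-regular bipartite multigraph on $N$ vertices whose adjacency matrix $A$ has all its eigenvalues in $[-2\sqrt{14},2\sqrt{14}]$, apart from the simple eigenvalues $\pm15$. Set

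$$G=I_N+\frac1N\mathbf 1_N\mathbf 1_N^T-\frac2{15}A .$$

Since $4\sqrt{14}<15$, we have

$$G\mathbf 1_N=0,\qquad 0\preceq G\preceq3I_N. \tag{1}$$

The diagonal entries of $G$ equal $1+1/N$. Its entries at distinct nonadjacent vertices equal $1/N$.

Take $w\in(0,1)$, an integer $r\ge1$ and a random variable $\xi\in[-1,1]$. Let $W$ be an $rN\times d$ matrix of independent standard normal entries, split into $N\times d$ blocks $W_1,\ldots,W_r$. Define $F_W$ as the conditional law, given $W$, of

$$X=\sqrt{\frac wr}\sum_{l=1}^r\xi_lW_l^TG^{1/2}e_{\omega_l}+\Bigl(1-\frac wr\sum_{l=1}^r\xi_l^2\Bigr)^{1/2}\zeta. \tag{2}$$

Here $e_1,\ldots,e_N$ are the coordinate vectors, the $\omega_l$ are uniform vertices, the $\xi_l$ are copies of $\xi$, and $\zeta\sim N(0,I_d)$. These variables and $W$ are mutually independent. Taking $\xi\equiv1$ gives a finite-sample bound.

**Theorem 1.** *Let $0<w<1$, $K>0$ and $0<\rho<wd/(16n)$. If $E\phi\le\alpha$ throughout $\mathcal P(1-w,1+5w+24K)$, then*

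$$\beta(\phi,\rho)\le\Bigl(\alpha+\frac3d\Bigr)\exp\Bigl\{\frac{8n^2\rho\lceil\rho/K\rceil}{wd-16n\rho}\Bigr\}+\sqrt{\frac{n\rho}d}. \tag{3}$$

**Corollary 1.** *Assume $d/n^2\to\infty$, and let $t>0$.*

(i) *Every valid sequence of tests has $\limsup\beta(\phi_n,\rho_n(t))\le\alpha$.*

(ii) *If $\phi_n$ has level $\alpha$ on $\mathcal P(1-\varepsilon,1+\varepsilon)$ for a fixed $\varepsilon\in(0,1)$, then $\limsup\beta(\phi_n,\rho_n(t))\le\alpha\exp(7680t^2/\varepsilon^2)$.*

(iii) *Let $4\le L_n\le d/n^2$, and consider tests of level $\alpha$ on $\mathcal P(1/2,L_n)$. If $n\rho/\sqrt{L_nd}\to0$, all of them have $\limsup\beta(\phi_n,\rho)\le\alpha$. If $n\rho/\sqrt{L_nd}\to\infty$, one of them has $\beta(\phi_n,\rho)\to1$.*

The bound in (ii) is below $\Phi(t-z)$ for small $t$. Thus power is lost even when $\Sigma$ is known to lie within $\varepsilon$ of the identity. In (iii), the optimal rate comes from Chebyshev's inequality with the worst-case value of $\operatorname{tr}\Sigma^2$. No estimate of this trace can improve the rate, even at alternatives with $\Sigma=I_d$.

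The next result shows that the order four in model B cannot be lowered.

*Model* B$_3$. $X_1=\Gamma Z+\mu$, where $EZ=0$, $\operatorname{Var}(Z)=I$, $\max_jEZ_j^4\le4$, and $EZ_iZ_jZ_k=0$ for all $i,j,k$.

In this model $Z$ has the same mixed moments as a standard normal vector up to order three.

**Theorem 2.** *Assume $d/n^2\to\infty$. If $\limsup E\phi_n\le\alpha$ along every null sequence that follows model* B$_3$*, then $\limsup\beta(\phi_n,\rho_n(t))\le\alpha$ for every $t>0$.*

We turn to what can be attained. Define

$$S_n^2=\sum_{i<j}(X_i^TX_j)^2,\qquad T_n=S_n^{-1}\sum_{i<j}X_i^TX_j,$$

with $0/0=0$. For $\theta>0$, let

$$\mathcal A_n(\theta)=\Bigl\{\max_{i<j}|X_i^TX_j|\le n^{-1/4}S_n,\quad \theta\max_i\|X_i\|^2\le3S_n\Bigr\}.$$

**Theorem 3.** *Assume* (A1), (A2) *and $d\to\infty$.*

(i) *Suppose that $d=o(n^2)$ or that model* B *holds. If $n\|\mu\|^2/\sqrt{2\operatorname{tr}\Sigma^2}\to t\in[0,\infty)$, then $T_n\stackrel d\to N(t,1)$.*

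(ii) *Under $H_0$, at any growth rate of $d$, and for all $c\in\mathbb R$ and $\theta>0$,*

$$\limsup P\{T_n\ge c,\ \mathcal A_n(\theta)\}\le\sup_{y\ge0}e^{-\theta y}\Phi(y-c).$$

Theorems 1 and 3 bound the power envelope

$$\beta^*(t)=\sup_{(\phi_n)\text{ valid}}\ \limsup_n\beta(\phi_n,\rho_n(t))$$

from both sides by curves of the same form. Let $h(x)=\Phi'(x)/\Phi(-x)$, which increases continuously and strictly from $0$ to $\infty$. For $\theta>0$ put

$$x_\theta=\min\{z,h^{-1}(\theta)\},\qquad t_\theta=\frac1\theta\log\frac{\Phi(-x_\theta)}\alpha,$$

and

$$\Psi(\theta,t)=\begin{cases}\alpha e^{\theta t},&0\le t\le t_\theta,\\ \Phi(t-t_\theta-x_\theta),&t\ge t_\theta.\end{cases}$$

The function $\Psi$ is continuous, and it exceeds $\alpha$ for $t>0$.

**Theorem 4.** *Assume $d\to\infty$ and $d/n^2\to\kappa\in[0,\infty]$, and let $t>0$. Then $\beta^*(t)=\Phi(t-z)$ if $\kappa=0$, and $\beta^*(t)=\alpha$ if $\kappa=\infty$. If $0<\kappa<\infty$, then*

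$$\Psi\Bigl(\frac3{\sqrt{2\kappa}},t\Bigr)\le\beta^*(t)\le\Psi\Bigl(\frac{16}{\sqrt{2\kappa}},t\Bigr). \tag{4}$$

*In particular, $\beta^*(t)=\Phi(t-z)$ if $\kappa\le9/\{2h(z)^2\}$, and $\beta^*(t)<\Phi(t-z)$ if $\kappa>128/h(z)^2$.*

Since $h(z)^2\sim2\log(1/\alpha)$ as $\alpha\to0$, the largest $\kappa$ that allows full power is of order $1/\log(1/\alpha)$. Full power at every level is possible exactly when $\kappa=0$.

The test of PQW meets its own barrier earlier, because it has extra power in the direction $\mathbf 1_d$. Here the Bahadur–Savage atom is enough.

**Theorem 5.** (i) *Under $H_0$,* (A1) *and* (A2)*, if $d=o(n^{\delta/(2+\delta)})$, then $\tilde l(0)\stackrel d\to\chi_2^2$.*

(ii) *Suppose $\liminf d/n^{\delta/(2+\delta)}>0$. For each fixed $a>0$, every valid sequence of tests has limiting power at most $\alpha$ at $N(a\mathbf 1_d/\sqrt{nd},I_d)$. In particular, the test of PQW is not valid.*

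Thus (A3) is sharp for $\delta\le2$ and can be strictly improved for $\delta>2$.

**Remark 1.** Under (A1), the loss in Corollary 1(i) is an unbounded factor, but it can grow arbitrarily slowly. For any $b_n\to\infty$, Chebyshev's inequality shows that rejecting when $\sum_{i<j}X_i^TX_j>b_nn\sqrt d$ is valid. This test is consistent at $N(\mu,I_d)$ when $\|\mu\|^2\gg b_n\sqrt d/n$. By Corollary 1(iii), the loss becomes polynomial when the eigenvalue bound grows polynomially within the stated range.

**Remark 2.** We have not closed the gap between the constants 3 and 16 in (4). The test that gives the left side of (4) may be conservative, and we establish its power only at the normal alternatives that define $\beta^*$.

## 3. Numerical Study

The table evaluates the limits in Theorem 4 for $\alpha=0.05$ and $t=2$. No simulation is involved. Here $h(z)\approx2.063$, so the two thresholds for $\kappa$ are about $1.058$ and $30.08$. The normal-theory power is $0.64$.

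| $\kappa=\lim d/n^2$ | 1 | 8 | 50 | 200 | 800 | $\infty$ |
|---|---|---|---|---|---|---|
| Lower bound on $\beta^*(2)$ | 0.64 | 0.22 | 0.09 | 0.07 | 0.06 | 0.05 |
| Upper bound on $\beta^*(2)$ | 0.64 | 0.64 | 0.61 | 0.25 | 0.11 | 0.05 |

## 4. Proofs

Let $Q_\rho$ be the law of a sample from $N(\mu,I_d)$ when $\mu\sim N(0,\rho I_d/d)$. Under $Q_\rho$, the columns of the $n\times d$ data matrix are independent $N(0,I_n+(\rho/d)\mathbf 1_n\mathbf 1_n^T)$ vectors.

By Pinsker's inequality, samples from $N(\mu,I_d)$ and $N(\mu',I_d)$ are within $\sqrt n\|\mu-\mu'\|/2$ in total variation. Take $\mu'=\sqrt\rho\,\mu/\|\mu\|$. Then

$$E\|\mu-\mu'\|\le E\bigl|\|\mu\|^2-\rho\bigr|/\sqrt\rho\le\sqrt{2\rho/d}.$$

Hence every test satisfies

$$|E_{Q_\rho}\phi-\beta(\phi,\rho)|\le\sqrt{n\rho/d}. \tag{5}$$

Along a null sequence, (A2) and Jensen's inequality give $E(\|X_1\|^2/d)^{1+\delta/2}=O(1)$. So for any sets $B_n$ with $F(B_n)\to0$, Hölder's inequality gives

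$$E\{(X_1^TX_2)^2;\ X_1\in B_n\text{ or }X_2\in B_n\}\le2C_2E\{\|X_1\|^2;\ X_1\in B_n\}=o(d). \tag{6}$$

**Lemma 1.** *The construction* (2) *has the following properties.*

(a) *With probability at least $1-3/d$, $F_W\in\mathcal P(1-w,\ 1+5w+24wd/(rN))$.*

(b) *Let $N\ge16n$. Draw $W$, and then a sample from $F_W$ with latent variables $\omega_{il},\xi_{il}$. Let $\mathcal E$ be the event that, for every $l$, the vertices $\omega_{1l},\ldots,\omega_{nl}$ are distinct and pairwise nonadjacent. Then*

$$P(\mathcal E)\ge\exp\{-8rn^2/(N-16n+16)\}.$$

*On $\mathcal E$, given all $\omega_{il}$ and $\xi_{il}$ but not $W$, the columns of the data matrix are independent $N(0,I_n+w\Xi/N)$ vectors, where $\Xi_{ik}=r^{-1}\sum_l\xi_{il}\xi_{kl}$.*

*Proof.* (a) By (1), $E\,G^{1/2}e_{\omega_l}=G^{1/2}\mathbf 1_N/N=0$. So $F_W$ has mean zero and covariance matrix

$$\Sigma=(1-wE\xi^2)I_d+\frac{wE\xi^2}{rN}\sum_lW_l^TGW_l .$$

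The operator norm of $W$ satisfies $P(\|W\|>\sqrt{rN}+\sqrt d+x)\le e^{-x^2/2}$ for $x>0$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\sqrt d$. Outside an event of probability $e^{-d/2}\le1/d$, we have $\|W\|^2\le2rN+8d$. Together with (1), this gives the eigenvalue bounds.

The variables $Y_j=E\{\exp(X_{1,j}^2/8)\mid W\}$ depend on different columns of $W$ and are i.i.d. Given the $\omega_l$ and $\xi_l$ alone, each coordinate of (2) is centered normal with variance at most $3/2$. Hence

$$1\le EY_j\le(5/8)^{-1/2}<1.27,\qquad EY_j^2\le E\exp(X_{1,j}^2/4)\le2.$$

Thus $\operatorname{Var}(Y_j)\le1$, and Chebyshev's inequality gives $P(d^{-1}\sum_jY_j>2)\le2/d$.

(b) Each vertex excludes at most 16 values for any later vertex with the same $l$. Therefore $P(\mathcal E)\ge\prod_{i=1}^{n-1}(1-16i/N)^r$. The stated bound follows from $\log(1-x)\ge-x/(1-x)$.

Given the latent variables, the columns are independent centered normal vectors. The $(i,k)$ entry of their covariance matrix is

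$$\frac wr\sum_l\xi_{il}\xi_{kl}G_{\omega_{il},\omega_{kl}}+(1-w\Xi_{ii})1\{i=k\}.$$

On $\mathcal E$ we have $G_{\omega_{il},\omega_{kl}}=1\{i=k\}+1/N$, which proves the claim. ∎

The next two lemmas describe $T_n$ on the event that no inner product is large. Infinitely divisible limits for triangular arrays of U-statistics go back to Jammalamadaka and Janson (1986). We prove the version needed here directly.

**Lemma 2.** *Let $f=f_n$ be a symmetric complex kernel with $|1+f|\le1$. Let $\mathcal T$ be its integral operator on $L^2(F)$, and let $a=\mathcal T1$. Suppose*

$$E|f(X_1,X_2)|^2=O(n^{-2}),\qquad\|\mathcal T\|=o(n^{-1}),\qquad\|a\|_2^2=o(n^{-3}).$$

*Then, with $a_0=Ef(X_1,X_2)$,*

$$E\prod_{i<j\le n}\{1+f(X_i,X_j)\}-\exp\Bigl\{\binom n2a_0\Bigr\}\to0 .$$

*Proof.* For $1\le k<n$, put $R_k=\int\prod_{i\le k}\{1+f(X_i,x)\}\,dF(x)$. All estimates below are uniform in $k$. For complex $p,q$ in the closed unit disc, Taylor's formula gives

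$$|p^k-q^k-kq^{k-1}(p-q)|\le k^2|p-q|^2. \tag{7}$$

Since $ER_k=\int(1+a)^kdF$, $|a_0|\le\|a\|_2$ and $\operatorname{Re}a_0\le0$, we obtain

$$ER_k=1+ka_0+O(n^2\|a\|_2^2)=e^{ka_0}+o(n^{-1}).$$

To bound the variance, set

$$q(x,y)=\{1+a(x)\}\{1+\overline{a(y)}\},\qquad c(x,y)=E\{f(X_1,x)\overline{f(X_1,y)}\}-a(x)\overline{a(y)}.$$

Both $q$ and $q+c$ lie in the unit disc. By (7), with integrals taken against $F\otimes F$,

$$E|R_k-ER_k|^2=\iint\{(q+c)^k-q^k\}\le k\iint cq^{k-1}+k^2\iint|c|^2 .$$

With $\chi=(1+a)^{k-1}$, the first integral on the right equals $\|\mathcal T\chi\|_2^2-|\int a\chi\,dF|^2$. Since $|\chi-1|\le n|a|$, we have $\|\mathcal T\chi\|_2\le(1+n\|\mathcal T\|)\|a\|_2$. So the first term is $o(n^{-2})$.

The first summand of $c$ is the kernel of $\mathcal T\mathcal T^*$. Hence $\|c\|_2\le\|\mathcal T\|\,\|f\|_2+\|a\|_2^2=o(n^{-2})$, and the second term is also $o(n^{-2})$. It follows that $E|R_k-e^{ka_0}|=o(n^{-1})$.

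Let $\Pi_k=\prod_{i<j\le k}\{1+f(X_i,X_j)\}$. Then $|\Pi_k|\le1$ and $E\Pi_{k+1}=E(\Pi_kR_k)$. Thus $E\Pi_{k+1}=e^{ka_0}E\Pi_k+o(n^{-1})$. Iterate this relation, using $|e^{ka_0}|\le1$. ∎

Put $s_n^2=\binom n2d$ and $g_{ij}=X_i^TX_j/s_n$, and write

$$U=\sum_{i<j}g_{ij},\qquad V=\sum_{i<j}g_{ij}^2,\qquad D=\max_{i<j}|g_{ij}|.$$

Along a null sequence, the measure $M_n(dx)=\binom n2x^2P(g_{12}\in dx)$ has total mass $EV=\operatorname{tr}\Sigma^2/d\in[C_1^2,C_2^2]$ for large $n$. Every subsequence therefore has a further subsequence along which $M_n$ converges weakly on $[-\infty,\infty]$.

**Lemma 3.** *Consider a null sequence with $d\to\infty$ and $M_n\to M$. Put $\sigma^2=M\{0\}$, let $\nu(dx)=x^{-2}M(dx)$ on $\mathbb R\setminus\{0\}$, and let $\lambda$ be the total mass of $\nu$. If $\lambda<\infty$, put $\Delta=-\int x\,d\nu$. Let $Z_0\sim N(0,1)$.*

(a) *If $P(\|X_1\|^2>bs_n)\to0$ for some $b>0$, then $M$ is supported in $[-b,b]$. If also $\lambda<\infty$, then $\Delta\le b\lambda/3$.*

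(b) *For every closed set $\mathcal C\subset\mathbb R^2$,*

$$\limsup P\{(U,V)\in\mathcal C,\ D\le n^{-1/4}\sqrt V\}\le e^{-\lambda}P\{(\sigma Z_0+\Delta,\sigma^2)\in\mathcal C\},$$

*where the right side is zero if $\lambda=\infty$.*

(c) *If $\nu=0$, then $(U,V)\stackrel d\to(\sigma Z_0,\sigma^2)$.*

*Proof.* (a) Define $M_n'$ in the same way as $M_n$, from $X_i'=X_i1\{\|X_i\|^2\le bs_n\}$. This measure is supported in $[-b,b]$, and it converges to $M$ by (6). Moreover,

$$E(X_1'^TX_2')^3=\sum_{j,k,l}(EX'_{1,j}X'_{1,k}X'_{1,l})^2\ge0 .$$

This is the kind of positivity used for spherical codes by Delsarte, Goethals and Seidel (1977). It gives $\int x^3d\nu=\lim\int x\,dM_n'\ge0$. The inequality $4y^3-3y\le1$ on $[-1,1]$ gives

$$-x\le\frac b3-\frac{4x^3}{3b^2}\qquad(|x|\le b).$$

Integrating against $\nu$ proves (a).

(b), (c) Fix real $t_1,t_2$, and fix $\varepsilon>0$ with $M\{-\varepsilon,\varepsilon\}=0$. Write

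$$\psi(x)=e^{it_1x+it_2x^2}1\{|x|\le\varepsilon\}-1=it_1x+R(x).$$

For a constant $C$, we have $|\psi(x)|\le C|x|$ and $|R(x)|\le Cx^2$ on $\mathbb R$.

For $x\in\mathbb R^d$, let $x^\circ=x1\{\|x\|^2\le nd/\log n\}$. By (A2), $P(X_1^\circ\ne X_1)=o(n^{-1})$. Since $EX_1=0$, the Cauchy–Schwarz inequality shows that $\mu^\circ=EX_1^\circ$ satisfies $\|\mu^\circ\|^2\le C_2P(X_1^\circ\ne X_1)=o(n^{-1})$.

We apply Lemma 2 to $f(x,y)=\psi(x^{\circ T}y^\circ/s_n)$. The function

$$\tau(x)=E(x^{\circ T}X_1^\circ)^2/s_n^2\le C_2\|x^\circ\|^2/s_n^2$$

has $\sup\tau=o(n^{-1})$ and $E\tau(X_1)=O(n^{-2})$. This gives $E|f|^2=O(n^{-2})$. Bounding the linear part of $f$ by (A1) and the remainder by Schur's test gives

$$\|\mathcal T\|\le|t_1|C_2/s_n+C\sup\tau=o(n^{-1}).$$

Finally, $|a(x)|\le|t_1x^{\circ T}\mu^\circ|/s_n+C\tau(x)$, so

$$\|a\|_2^2=O\{\|\mu^\circ\|^2/s_n^2+(\sup\tau)E\tau(X_1)\}=o(n^{-3}).$$

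The hypotheses of Lemma 2 thus hold. Also, by (6),

$$\binom n2a_0=it_1\binom n2\frac{\|\mu^\circ\|^2}{s_n}+\int\frac{R(x)}{x^2}\,dM_n+o(1).$$

The first term tends to zero. The integrand, extended by $it_2-t_1^2/2$ at $0$ and by $0$ at $\pm\infty$, is bounded and is continuous except at $\pm\varepsilon$. With probability tending to one, no observation is truncated. Therefore

$$E\{e^{it_1U+it_2V};\ D\le\varepsilon\}\to\exp\Bigl\{(it_2-t_1^2/2)\sigma^2+\int R\,d\nu\Bigr\}.$$

The limit is continuous in $(t_1,t_2)$. By Lévy's continuity theorem, the measures $P\{(U,V)\in\cdot\,,\ D\le\varepsilon\}$ converge weakly to a measure $\mathcal L_\varepsilon$ with this Fourier transform. Its total mass is $\exp[-\nu\{|x|>\varepsilon\}]$. When $\nu=0$, this proves (c).

Now let $\varepsilon\downarrow0$. The mass tends to $e^{-\lambda}$. If $\lambda<\infty$, then $\int R\,d\nu\to-\lambda+it_1\Delta$, so $\mathcal L_\varepsilon$ converges weakly to $e^{-\lambda}$ times the law of $(\sigma Z_0+\Delta,\sigma^2)$. Since $EV=O(1)$, we have $P(n^{-1/4}\sqrt V>\varepsilon)\to0$ for each $\varepsilon$. Part (b) follows from the portmanteau theorem, applied first in $n$ and then in $\varepsilon$. ∎

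**Proof of Theorem 1.** Let $N$ be the largest even integer not exceeding $wd/\rho$. Then $N\ge16n$ and $N+16\ge wd/\rho$. Apply Lemma 1 with $\xi\equiv1$ and $r=\lceil\rho/K\rceil$, and with $w'=N\rho/d\le w$ in place of $w$.

Since $w'd/(rN)=\rho/r\le K$, the law $F_W$ belongs to $\mathcal P(1-w,1+5w+24K)$ with probability at least $1-3/d$. Given $\mathcal E$, the sample has law $Q_\rho$. Averaging over $W$ gives

$$\alpha+3/d\ge E\phi\ge P(\mathcal E)\,E_{Q_\rho}\phi .$$

Lemma 1(b) and (5) now give (3). ∎

**Proof of Corollary 1.** Here $\rho_n(t)\to\infty$ and $n\rho_n(t)/d\to0$. For fixed $w$ and $K$, the exponent in (3) at $\rho=\rho_n(t)$ therefore tends to $16t^2/(wK)$. For (i), apply (3) with $\alpha+o(1)$ in place of $\alpha$, take $w=1/2$, and let $K\to\infty$ after $n\to\infty$. For (ii), take $w=\varepsilon/10$ and $K=\varepsilon/48$.

For (iii), take $w=1/2$ and $K=L_n/192$, so that $1+5w+24K\le L_n$. Write $\rho=c_n\sqrt{L_nd}/n$, which is at most $c_nd/n^2$. If $c_n\to0$, the exponent in (3) is $O(c_n+c_n^2)$ and the last term tends to zero. This gives the first assertion.

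On $\mathcal P(1/2,L_n)$, the inequality $e^x\ge1+x$ gives $\operatorname{tr}\Sigma\le8d$. So $\sum_{i<j}X_i^TX_j$ has mean zero and variance $\binom n2\operatorname{tr}\Sigma^2\le4n^2L_nd$. Rejecting when it exceeds $2n\sqrt{L_nd/\alpha}$ has level $\alpha$. Under $N(\mu,I_d)$ with $\|\mu\|^2=\rho$, this sum has mean $\binom n2\rho$ and variance $O(n^2d+n^3\rho)$. By Chebyshev's inequality, the power tends to one if $c_n\to\infty$. ∎

**Proof of Theorem 2.** Let $\xi=1/2$ with probability $8/9$ and $\xi=-1$ with probability $1/9$. Then

$$E\xi=E\xi^2=1/3,\qquad E\xi^3=0,\qquad E\xi^4=1/6 .$$

Fix $K>0$, and put $\rho=\rho_n(t)$ and $r=\lceil\rho/K\rceil$, so that $r\to\infty$. Choose a power of two $N$ for which $w=9N\rho/d\in(1/4,1/2]$. Then $N/n\to\infty$.

We first check that $F_W$ follows model B$_3$. Let $H$ be the Sylvester–Hadamard matrix of order $N$ with its constant column deleted. Then $HH^T=NI_N-\mathbf 1_N\mathbf 1_N^T$. The vector $H^Te_{\omega_l}$ has entries $\pm1$, mean zero and identity covariance. By (1), $G^{1/2}e_{\omega_l}=N^{-1}G^{1/2}HH^Te_{\omega_l}$. So, for fixed $W$, (2) is a linear function of the vector $Z$ with blocks

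$$\sqrt3\,\xi_lH^Te_{\omega_l}\quad(1\le l\le r),\qquad\Bigl(\frac{1-wr^{-1}\sum_l\xi_l^2}{1-w/3}\Bigr)^{1/2}\zeta .$$

Given the $\xi_l$, these blocks are independent and centered. Hence a product of two or three entries has mean zero unless all the entries lie in one block. Each block has identity covariance. Its third moments vanish, either because $E\xi^3=0$ or because $\zeta$ is symmetric. The fourth moments equal $3/2$ in the first $r$ blocks and are at most $3/(1-w/3)<4$ in the last. Thus model B$_3$ holds.

Since $wd/(rN)\le9K$, Lemma 1 gives $F_W\in\mathcal P(1/2,4+216K)$ with probability tending to one. Since $N>d/(36\rho)$, it also gives $\liminf P(\mathcal E)\ge e^{-576t^2/K}$. Averaging the size over $W$, we obtain

$$\limsup E(\phi_n\mid\mathcal E)\le\alpha e^{576t^2/K}. \tag{8}$$

It remains to compare the conditional law with $Q_\rho$. If $\Omega_1,\Omega_2\succeq I_n$, the two Kullback–Leibler divergences between $N(0,\Omega_1)$ and $N(0,\Omega_2)$ sum to

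$$\tfrac12\|\Omega_1^{-1/2}(\Omega_1-\Omega_2)\Omega_2^{-1/2}\|_F^2\le\tfrac12\|\Omega_1-\Omega_2\|_F^2 .$$

The matrix $\Xi$ is independent of $\mathcal E$. Its off-diagonal entries have mean $1/9$ and variance at most $1/r$, and its diagonal entries lie in $[0,1]$. By Lemma 1(b), the expected divergence from $Q_\rho$ of the law of the sample given $\mathcal E$ and $\Xi$ is at most

$$\frac d2\Bigl(\frac{9\rho}d\Bigr)^2E\bigl\|\Xi-\tfrac19\mathbf 1_n\mathbf 1_n^T\bigr\|_F^2\le81t^2\Bigl(\frac1r+\frac1n\Bigr)\to0 .$$

Pinsker's inequality gives $E(\phi_n\mid\mathcal E)-E_{Q_\rho}\phi_n\to0$. Combine this with (5) and (8), and let $K\to\infty$. ∎

**Proof of Theorem 3.** (i) First let $\mu=0$, and pass to a subsequence with $M_n\to M$. If $d=o(n^2)$, then $P(\|X_1\|^2>bs_n)\le C_2d/(bs_n)\to0$ for every $b>0$. By Lemma 3(a), $M$ is concentrated at zero.

Under model B, expanding the fourth power gives $E(y^TZ)^4\le C\|y\|^4$ for all $y$. Conditioning on $X_1$ and then using Minkowski's inequality, we get

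$$E(X_1^TX_2)^4\le C\,E\|\Sigma^{1/2}X_1\|^4\le C^2(\operatorname{tr}\Sigma^2)^2=O(d^2).$$

So $\int x^2dM_n=O(n^{-2})$, and again $M$ is concentrated at zero. In both cases Lemma 3(c) applies, with $\sigma^2=\lim\operatorname{tr}\Sigma^2/d>0$.

Now add $\mu$ to each centered observation $X_i$, where $\|\mu\|^2=O(\sqrt d/n)$. This changes $U$ by

$$\binom n2\frac{\|\mu\|^2}{s_n}+\frac{n-1}{s_n}\sum_i\mu^TX_i .$$

The first term tends to $t\sigma$. The second has mean zero and variance $O(d^{-1/2})$. The squared changes in the $g_{ij}$ have expected sum $O\{(\|\mu\|^2+\|\mu\|^4)/d\}=o(1)$, so $\sqrt V$ changes by $o_p(1)$. Hence $T_n=U/\sqrt V\stackrel d\to N(t,1)$. This limit is the same for all subsequences.

(ii) Let $p$ be the upper limit in question, and suppose $p>0$. Pass to a subsequence along which the probability tends to $p$ and $M_n\to M$. Lemma 3(b) forces $\lambda<\infty$.

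Take $b>3\sigma/\theta$. By Lemma 3(b), $P\{\mathcal A_n(\theta),\ 3\sqrt V\ge\theta b\}\to0$. The definition of $\mathcal A_n(\theta)$ then gives

$$\liminf P\Bigl(\max_i\|X_i\|^2\le bs_n\Bigr)\ge p>0 .$$

By independence, $P(\|X_1\|^2>bs_n)\to0$. Apply Lemma 3(a) and let $b\downarrow3\sigma/\theta$. Then $M$ is supported in $[-3\sigma/\theta,3\sigma/\theta]$, and $\Delta\le\sigma\lambda/\theta$. Since $M$ has positive total mass and $M\{0\}=\sigma^2$, we must have $\sigma>0$.

Finally, apply Lemma 3(b) to the closed set $\{(x,y):y\ge0,\ x\ge c\sqrt y\}$. This gives

$$p\le e^{-\lambda}\Phi(\Delta/\sigma-c)\le e^{-\lambda}\Phi(\lambda/\theta-c),$$

which is the expression in (ii) at $y=\lambda/\theta$. ∎

**Proof of Theorem 4.** The case $\kappa=\infty$ follows from Corollary 1(i) and the test $\phi\equiv\alpha$. Assume $\kappa<\infty$. By (5), we may compute average powers under $Q_\rho$.

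We start with the upper bounds. For $0\le t_0<t$, the likelihood ratio of $Q_{\rho_n(t)}$ to $Q_{\rho_n(t_0)}$ is increasing in $n\|\bar X_n\|^2$. Under $Q_\rho$ this statistic is distributed as $(1+n\rho/d)\chi_d^2$. Hence $(n\|\bar X_n\|^2-d)/\sqrt{2d}\stackrel d\to N(y,1)$ under $Q_{\rho_n(y)}$. By the Neyman–Pearson lemma,

$$\limsup\beta(\phi_n,\rho_n(t_0))\le\Phi(-x)\quad\Longrightarrow\quad\limsup\beta(\phi_n,\rho_n(t))\le\Phi(t-t_0-x). \tag{9}$$

Taking $t_0=0$ and $x=z$ gives $\beta^*(t)\le\Phi(t-z)$. When $\kappa=0$, the test $1\{T_n\ge z\}$ is valid and attains this bound, by Theorem 3(i).

Let $0<\kappa<\infty$ and $\theta=16/\sqrt{2\kappa}$. For $t_0>0$ the sequence $\rho_n(t_0)$ is bounded, so we may take $K$ larger than all its terms. The exponent in (3) then tends to $\theta t_0/w$. Letting $w\uparrow1$ shows that valid tests satisfy

$$\limsup\beta(\phi_n,\rho_n(t_0))\le\alpha e^{\theta t_0}.$$

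This also holds for $t_0=0$. Take $t_0=\min(t,t_\theta)$, and use (9) with $x=x_\theta$ if $t>t_\theta$. This proves the right side of (4).

For the left side, take $0<\theta<3/\sqrt{2\kappa}$ and put

$$t_0=\min(t,t_\theta),\qquad c=x_\theta+t_0,\qquad\gamma=\alpha e^{\theta t_0}/\Phi(-x_\theta)\le1 .$$

Consider the test $\phi_n=\gamma\,1\{T_n\ge c,\ \mathcal A_n(\theta)\}$. The function $-\theta y+\log\Phi(y-c)$ is strictly concave, with derivative $h(c-y)-\theta$. If $\theta\le h(z)$, this derivative vanishes at $y=t_0$. Otherwise $t_0=0$ and the derivative there is negative. In both cases,

$$\gamma\sup_{y\ge0}e^{-\theta y}\Phi(y-c)=\gamma e^{-\theta t_0}\Phi(-x_\theta)=\alpha. \tag{10}$$

So $\phi_n$ is valid, by Theorem 3(ii).

The test is rotation invariant, so its power does not depend on the direction of $\mu$. Under $N(\mu,I_d)$ with $\|\mu\|^2=\rho_n(t)=O(1)$, the proof of Theorem 3(i) gives $T_n\stackrel d\to N(t,1)$ and $V\stackrel p\to1$. Since $Eg_{12}^4=O(n^{-4})$, a union bound gives $P(D>n^{-1/4}/2)=O(n^{-1})$. Since $\operatorname{Var}\|X_1\|^2=O(d)$, we also have

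$$\max_i\|X_i\|^2/s_n=\{d+O_p(\sqrt{nd})\}/s_n\stackrel p\to\sqrt{2\kappa}<3/\theta .$$

Thus $P\{\mathcal A_n(\theta)\}\to1$, and the power tends to $\gamma\Phi(t-c)=\Psi(\theta,t)$. Letting $\theta\uparrow3/\sqrt{2\kappa}$ completes the proof of (4).

If $\theta\ge h(z)$, then $\Psi(\theta,t)=\Phi(t-z)$ by definition. If $\theta<h(z)$, define $t_0$, $c$ and $\gamma$ as above. Then $t_0>0$, and strict concavity in (10) gives $\gamma\Phi(-c)<\alpha$. So $\Psi(\theta,t)=\gamma\Phi(t-c)$ is the power of a test of $N(0,1)$ against $N(t,1)$ with size below $\alpha$. It is therefore less than $\Phi(t-z)$. This proves the last two assertions. ∎

**Proof of Theorem 5.** (i) The variables $u_1$ and $v_1$ are centered and uncorrelated, and both have variance of order $d$ by (A1). We verify Lindeberg's condition for each.

If $|X_1^TX_2|>\varepsilon\sqrt{nd}$, then $\|X_1\|^2$ or $\|X_2\|^2$ exceeds $\varepsilon\sqrt{nd}$. This event has probability $O(\sqrt{d/n})\to0$. So (6) gives

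$$E\{u_1^2;\ |u_1|>\varepsilon\sqrt{nd}\}=o(d).$$

For $v_1$, Jensen's inequality and (A2) give $E|v_1|^{2+\delta}=O(d^{2+\delta})$. Its Lyapunov ratio is therefore $O(d^{1+\delta/2}/n^{\delta/2})\to0$.

Let $Y_i$ be the pair $(u_i,v_i)^T$ with each entry scaled to unit variance. Lindeberg's condition has the standard consequences

$$m^{-1/2}\sum_iY_i\stackrel d\to N(0,I_2),\qquad m^{-1}\sum_iY_iY_i^T\stackrel p\to I_2,\qquad\max_i\|Y_i\|=o_p(m^{1/2}).$$

The proof of Theorem 1 in PQW derives $\tilde l(0)\stackrel d\to\chi^2_2$ from these three statements alone.

(ii) Fix $\varepsilon\in(0,1)$. Let $\eta$ equal $a/\sqrt n$ with probability $1-\varepsilon/n$, and $-(n/\varepsilon-1)a/\sqrt n$ otherwise. Put $X=\zeta+\eta\mathbf 1_d/\sqrt d$, where $\zeta\sim N(0,I_d)$ is independent of $\eta$. Then

$$E\eta=0,\qquad E\eta^2\le\frac{a^2}n+\frac{a^2}\varepsilon,\qquad E\Bigl|\frac\eta{\sqrt d}\Bigr|^{2+\delta}=O\Bigl(1+\frac{n^{\delta/2}}{d^{1+\delta/2}}\Bigr)=O(1).$$

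So these laws form a null sequence. With probability tending to $e^{-\varepsilon}$, all $n$ copies of $\eta$ equal $a/\sqrt n$. On this event the sample comes from $N(a\mathbf 1_d/\sqrt{nd},I_d)$. A valid test thus has limiting power at most $\alpha e^\varepsilon$ at that distribution, and $\varepsilon$ is arbitrary.

By Theorem 3 of PQW, their test has limiting power $P(\chi^2_{2,a^2}>q_{1-\alpha})>\alpha$ at this alternative. Here $a^2$ is the noncentrality parameter and $q_{1-\alpha}$ is the $(1-\alpha)$ quantile of $\chi^2_2$. Hence their test is not valid. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. *Statist. Sinica* **6** 311–329.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

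Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38** 808–835.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I** 317–366. North-Holland.

Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* **6** 363–388.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jammalamadaka, S. R. and Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.* **14** 1347–1358.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30** 683–711.

Kock, A. B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

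Marcus, A. W., Spielman, D. A. and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* **47** 2488–2509.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54** 4750–4755.

Peng, L., Qi, Y. and Wang, F. (2014). Test for a mean vector with fixed or divergent dimension. *Statist. Sci.* **29** 113–127.

Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.
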